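# THE $C^{1,1}$ THRESHOLD FOR POINTWISE CODERIVATIVE CHARACTERIZATIONS OF QUASICONVEX FUNCTIONS WITHOUT CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $C^{1,\omega}$ functions without critical points on an open convex subset of $\mathbb R^n$, where $n\ge2$ and $\omega$ is a concave modulus. We prove that their quasiconvexity can be characterized by a pointwise condition on the value, the gradient and the regular and limiting second-order subdifferentials if and only if $\omega(r)=O(r)$. The threshold is unchanged if the graphical and strict graphical derivatives of the gradient are also allowed.

2020 *Mathematics subject classification*: primary 26B25; secondary 49J52, 49J53, 54E52.

*Keywords and phrases*: quasiconvexity, pseudoconvexity, second-order subdifferential, graphical derivative, Baire category.

## 1. Introduction

The second-order subdifferentials of Mordukhovich [10] allow the Hessian test for convexity to be applied to functions that have no Hessian. In particular, a $C^1$ function on $\mathbb R^n$ is convex exactly when its regular second-order subdifferential $\widehat\partial^2f$ is positive semidefinite at every point [4] (see [12] for recent developments). Quasiconvexity also has a classical pointwise test: a $C^2$ function without critical points is quasiconvex exactly when its Hessian is positive semidefinite on the hyperplane orthogonal to its gradient [5, 6]. The natural extension of this test is

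$$\langle z,u\rangle\ge0\quad\text{whenever}\quad \langle\nabla f(x),u\rangle=0\ \text{ and }\ z\in\widehat\partial^2f(x)(u).\tag{1.1}$$

Khanh and Phat [8] proved that (1.1) is necessary for the pseudoconvexity of a $C^{1,1}$ function, and proposed extending their conditions to wider classes. Nadi and Zafarani [11], following Luc and Schaible [9], characterized quasiconvexity and pseudoconvexity in a class containing all $C^1$ functions on $\mathbb R^n$. Their characterizations combine a second-order inequality with a first-order sign condition along segments. The sign condition is imposed at noncritical points too, whereas the smooth theorem of Crouzeix and Ferland [6] needs a supplementary condition only at critical points. One may therefore ask whether a better second-order condition would make the sign condition unnecessary where the gradient does not vanish.

We show that no pointwise condition on the regular and limiting second-order subdifferentials can do this. Let $n\geq 2$ and let $\omega$ be a concave modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$, such as $r^\alpha$ with $0<\alpha<1$. We find a function $g\in C^{1,\omega}(\mathbb R^n)$ without critical points that is quasiconvex on no ball. Yet, at each point, $g$ has the same value, gradient and second-order subdifferentials as some strictly pseudoconvex function, which depends on the point (Theorem 3.12). A second example, which is not quasiconvex on any ball centred at the origin, also matches the graphical and strict graphical derivatives of the gradient (Theorem 3.14). The assumption on $\omega$ is sharp, since (1.1) characterizes quasiconvexity for $C^{1,1}$ functions without critical points.

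The closest earlier counterexamples known to us are those of [8]. They are one-dimensional, rely on a critical point and refute particular tests. Ours have no critical points and exclude all pointwise tests on these objects at once.

Section 2 fixes the notation. In Section 3 we construct pseudoconvex functions with a prescribed tangent cone to the graph of the gradient, and then obtain the two counterexamples and the threshold.

## 2. Basic definitions

We refer to [10, 13] for background. Throughout, $n\ge2$, $e=(0,\dots,0,1)\in\mathbb R^n$, and $|\cdot|$ is the Euclidean or operator norm. Vectors are split as $b=(b',b_n)\in\mathbb R^{n-1}\times\mathbb R$. Cones contain the origin.

The contingent cone $T(p;A)$ to a set $A$ at $p\in A$ consists of the limits of $(p_k-p)/\tau_k$, where $p_k\in A$ and $\tau_k\downarrow0$. The regular normal cone $\widehat N(p;A)$ is its polar [13, Proposition 6.5]. The limiting normal cone $N(p;A)$ consists of the limits of regular normals at points of $A$ tending to $p$. If $\Phi$ maps $A$ homeomorphically onto $\Phi(A)$ and has an injective derivative at $p$, the definition gives

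$$T(\Phi(p);\Phi(A))=D\Phi(p)\,T(p;A).\tag{2.1}$$

**Definition 2.1.** For a $C^1$ function $f$, put $p=(x,\nabla f(x))$ and $T_f(x):=T(p;\operatorname{gph}\nabla f)$. The regular and limiting second-order subdifferentials are

$$\widehat\partial^2f(x)(u):=\{z:(z,-u)\in\widehat N(p;\operatorname{gph}\nabla f)\},$$

$$\partial^2f(x)(u):=\{z:(z,-u)\in N(p;\operatorname{gph}\nabla f)\}.$$

The graphical derivative $D\nabla f(x)$ is the mapping with graph $T_f(x)$. The strict graphical derivative $D_*\nabla f(x)(u)$ is the set of limits of $(\nabla f(x_k+\tau_ku_k)-\nabla f(x_k))/\tau_k$, where $x_k\to x$, $u_k\to u$ and $\tau_k\downarrow0$.

Following [11, Definition 3.13], we let $\widehat D_+\nabla f(x,u)$ and $\widehat D_-\nabla f(x,u)$ be the supremum and infimum of the limits, in $[-\infty,+\infty]$, of sequences $\langle z_k,u\rangle$ with $z_k\in\widehat\partial^2f(x_k)(u)$ and $x_k\to x$. Requiring $(z_k)$ to converge would not affect our results.

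The regular subdifferential $\widehat\partial\phi(x)$ consists of the vectors $z$ such that $\phi(\tilde x)\ge\phi(x)+\langle z,\tilde x-x\rangle+o(|\tilde x-x|)$. It follows from the definitions that

$$\widehat\partial\langle u,\nabla f\rangle(x)\subseteq\widehat\partial^2f(x)(u),\quad\text{with equality if $\nabla f$ is locally Lipschitz.}\tag{2.2}$$

**Definition 2.2.** A $C^1$ function $f$ on an open convex set is:

(i) *quasiconvex* if its sublevel sets are convex;

(ii) *pseudoconvex* if $\langle\nabla f(x),\tilde x-x\rangle\ge0$ implies $f(\tilde x)\ge f(x)$;

(iii) *strictly pseudoconvex* if the last inequality is strict whenever, in addition, $\tilde x\ne x$;

(iv) *noncritical* if $\nabla f$ vanishes nowhere.

As is well known, (iii) implies (ii), and (ii) implies (i).

**Definition 2.3.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The function $W(r):=\omega(r)/r$ is nonincreasing, and we call $\omega$ *non-Lipschitz* if $W(r)\to\infty$ as $r\downarrow0$. The class $C^{1,\omega}$ consists of the $C^1$ functions whose gradient has, on each compact set, a multiple of $\omega$ as a modulus of continuity. We put

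$$[\nabla q]_\omega:=\sup_{x\ne\tilde x}\frac{|\nabla q(x)-\nabla q(\tilde x)|}{\omega(|x-\tilde x|)},\qquad \|q\|:=\sup|q|+\sup|\nabla q|+[\nabla q]_\omega,$$

and denote by $X_\omega(\mathbb R^n)$ the closure of $C_c^\infty(\mathbb R^n)$ in this norm. It is a Banach space, and $X_\omega(\mathbb R)$ is defined in the same way.

Considering distances below and above $\ell$ separately, we obtain, for smooth $q$,

$$|\nabla q|\le M\ell\ \text{ and }\ |\nabla^2q|\le M\quad\Longrightarrow\quad[\nabla q]_\omega\le 2M/W(\ell).\tag{2.3}$$

In particular, if $\omega$ is non-Lipschitz and $p\in C_c^\infty(\mathbb R^n)$, then

$$p_{c,r}(x):=r^2p\Big(\frac{x-c}r\Big)\quad\text{satisfies}\quad\|p_{c,r}\|\to0\ \text{ as }r\downarrow0.\tag{2.4}$$

## 3. Pointwise second-order criteria for quasiconvexity and pseudoconvexity of noncritical functions

We begin with the two results whose possible improvement is in question. The first is [11, Corollary 3.16], specialized to $C^1$ functions.

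**Theorem 3.1** [11]. *A function $f\in C^1(\mathbb R^n)$ is quasiconvex if and only if, whenever $\langle\nabla f(x),u\rangle=0$:*

(i) *$\widehat D_+\nabla f(x,u)\ge0$;*

(ii) *if $\widehat D_-\nabla f(x,u)\le0\le\widehat D_+\nabla f(x,u)$ and $\langle\nabla f(x+\bar tu),u\rangle>0$ for some $\bar t<0$, then $\langle\nabla f(x+tu),u\rangle\ge0$ for all small $t>0$.*

**Theorem 3.2** [8]. *Every pseudoconvex $C^{1,1}$ function on $\mathbb R^n$ satisfies* (1.1).

To discuss all possible replacements for (1.1), we need a definition.

**Definition 3.3.** The *jet* and the *full jet* of a $C^1$ function $f$ at $x$ are

$$Jf(x):=\big(x,\,f(x),\,\nabla f(x),\,\widehat\partial^2f(x),\,\partial^2f(x),\,\widehat D_+\nabla f(x,\cdot),\,\widehat D_-\nabla f(x,\cdot)\big),$$

$$J^*f(x):=\big(Jf(x),\,D\nabla f(x),\,D_*\nabla f(x)\big).$$

A property has a *pointwise criterion* on a class $\mathcal F\subseteq C^1(\Omega)$ if there is a set $\mathcal P$ such that $f\in\mathcal F$ has the property exactly when $J^*f(x)\in\mathcal P$ for every $x\in\Omega$.

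The set $\mathcal P$ is arbitrary. Critical points must be excluded for the question to be of interest, since $-x_1^4$ has at each point the full jet of a smooth monotone function of $x_1$.

The next proposition supplies the positive side of the threshold. Its $C^2$ case is classical [5], and related criteria for viscosity subsolutions and for Lipschitz vector fields appear in [1] and [7]. The proof that (ii) implies (iii) is that of Theorem 3.2. The proof that (iii) implies (i) is a penalization of the kind used for viscosity solutions.

**Proposition 3.4.** *For a noncritical $C^1$ function $f$ on an open convex subset of $\mathbb R^n$, the following are equivalent:*

(i) *$f$ is quasiconvex;*

(ii) *$f$ is pseudoconvex;*

(iii) *$\langle z,u\rangle\ge0$ whenever $\langle\nabla f(x),u\rangle=0$ and $z\in\widehat\partial\langle u,\nabla f\rangle(x)$.*

*Hence* (1.1) *implies these properties, and is equivalent to them if $\nabla f$ is locally Lipschitz.*

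**Proof.** Assume (i) and let $f(\tilde x)<f(x)$. For small $\varepsilon>0$ we have $f(\tilde x+\varepsilon\nabla f(x))<f(x)$, so $\langle\nabla f(x),\tilde x+\varepsilon\nabla f(x)-x\rangle\le0$. This gives (ii).

If (iii) fails for $x,u,z$, then $\langle u,\nabla f(x-\tau u)\rangle>0$ for all small $\tau>0$. Thus $f(x-\tau u)<f(x)$, and (ii) fails.

Now assume (iii), and suppose that the maximum of $f$ on some segment exceeds both endpoint values. Choose orthonormal coordinates in which the segment has direction $e_1$, its last maximizer is $0$, and $\nabla f(0)$ is a positive multiple of $e$. Near $0$ we have $\partial_nf>0$, and $m:=-\partial_1f/\partial_nf$ is continuous. Moreover, $m(0)=0$ and $m(\tau e_1)>0$ for some arbitrarily small $\tau>0$.

For $x$ near $0$ and $u=-(e_1+m(x)e)$, we have $\langle u,\nabla f(\tilde x)\rangle=\partial_nf(\tilde x)(m(\tilde x)-m(x))$. If $\zeta\in\widehat\partial m(x)$, it follows that $\partial_nf(x)\zeta\in\widehat\partial\langle u,\nabla f\rangle(x)$. So (iii) yields

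$$\zeta_1+m(x)\zeta_n\le0\qquad\text{for all }\zeta\in\widehat\partial m(x).\tag{3.1}$$

Write $x=(s,\eta)\in\mathbb R\times\mathbb R^{n-1}$. Fix a small $\tau\in(0,1)$ with $m(\tau e_1)>0$, and let $\Delta=\{|s|\le\tau,\ |\eta|\le\tau\}$. For small $\varepsilon>0$, the function

$$V:=|\eta|^2+m_+^2-\varepsilon s,\qquad m_+:=\max\{m,0\},$$

is positive on the boundary of $\Delta$, while $V(0)=0$. Let $x^j=(s^j,\eta^j)$ minimize $V+m/j$ on $\Delta$. A subsequence converges to an interior minimizer $x^*=(s^*,\eta^*)$ of $V$.

The function $\mu\mapsto\mu_+^2+\mu/j$ is a $C^1$ diffeomorphism of $\mathbb R$ with positive derivative. Inverting it, we see that a positive multiple of $(\varepsilon,-2\eta^j)$ belongs to $\widehat\partial m(x^j)$. Passing to the limit in (3.1) gives $\varepsilon\le2m(x^*)x_n^*$. Also $m(x^*)\ge0$, since otherwise $V=|\eta|^2-\varepsilon s$ near $x^*$, and this function has no local minimum. As $V(x^*)\le0$, we obtain

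$$\varepsilon\le m(x^*)^2+|\eta^*|^2\le\varepsilon s^*<\varepsilon,$$

a contradiction. The final assertion follows from (2.2). □

*From here through Theorem 3.14, $\omega$ is a fixed non-Lipschitz modulus.*

The idea behind our constructions is that quasiconvexity depends only on the direction of the gradient. Where the length of the gradient varies fast enough, the secants of $\operatorname{gph}\nabla f$ are almost parallel to $(0,\nabla f)$, and they no longer record how the level sets bend. The limiting objects in the jet will be controlled by making them as large as possible.

**Definition 3.5.** A $C^1$ function $f$ is *saturated* at $x$ if, for all $u\ne0$ and $z\in\mathbb R^n$, there are $x_k\to x$ and $z_k\to z$ with $z_k\in\widehat\partial^2f(x_k)(u)$. It is *strongly saturated* at $x$ if one can also require $z_k\in D_*\nabla f(x_k)(u)$.

**Lemma 3.6.** *Let $f$ and $g$ be $C^1$ functions with the same value and gradient at $x$.*

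(i) *The set $T_g(x)\setminus\{0\}$ is nonempty and connected.*

(ii) *If both functions are saturated at $x$, and $T_f(x)$ and $T_g(x)$ have the same closed convex hull, then $Jf(x)=Jg(x)$.*

(iii) *If both are strongly saturated at $x$ and $T_f(x)=T_g(x)$, then $J^*f(x)=J^*g(x)$.*

**Proof.** Let $\delta_g(x,\tilde x)$ be the unit vector in the direction of $(\tilde x-x,\nabla g(\tilde x)-\nabla g(x))$. The unit vectors of $T_g(x)$ form the set

$$\bigcap_{\varepsilon>0}\operatorname{cl}\{\delta_g(x,\tilde x):0<|\tilde x-x|<\varepsilon\}.$$

Since $n\ge2$, this is a nested intersection of nonempty compact connected sets, which proves (i).

Saturation gives $\widehat D_\pm\nabla f(x,u)=\pm\infty$ for $u\neq0$, and both quantities vanish for $u=0$. It also makes the closed graph of $\partial^2f(x)$ equal to $\mathbb R^{2n}$. Strong saturation does the same for $D_*\nabla f(x)$, by a diagonal argument. Finally, $\widehat\partial^2f(x)$ is determined by the polar of $T_f(x)$. This proves (ii) and (iii). □

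We shall describe functions through their level sets. Write $w=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$. If $H\in C^{1,\omega}(\mathbb R^n)$ and $\partial_tH\ge1/2$, then $\Psi(\xi,t):=(\xi,H(\xi,t))$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Define $f_H$ by $f_H(\Psi(\xi,t))=t$. Its sublevel sets are the hypographs of the functions $H(\cdot,t)$, and

$$\nabla f_H\circ\Psi=D\Psi^{-\top}e=\frac{(-\nabla_\xi H,\,1)}{\partial_tH}.\tag{3.2}$$

**Lemma 3.7.** *For such a function $H$, the following assertions hold.*

(i) *The function $f_H$ is noncritical and belongs to $C^{1,\omega}(\mathbb R^n)$. It is strictly pseudoconvex if every $H(\cdot,t)$ is strictly concave.*

(ii) *On an open set where $H$ is $C^\infty$,*

$$\nabla^2f_H\circ\Psi=-(\partial_tH)^{-1}D\Psi^{-\top}\,\nabla^2H\,D\Psi^{-1}.\tag{3.3}$$

*If $\nabla^2_\xi H$ is invertible on this set and $u\ne0$, then $\langle\nabla f_H\circ\Psi,u\rangle\ne0$ on a dense subset of it.*

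**Proof.** The first assertion follows from (3.2), because $\Psi^{-1}$ is locally Lipschitz. Let $x=\Psi(\xi,t)$ and $\tilde x=(\tilde\xi,\tilde s)\ne x$. The inequality $\langle\nabla f_H(x),\tilde x-x\rangle\ge0$ reads

$$\tilde s\ge H(\xi,t)+\langle\nabla_\xi H(\xi,t),\tilde\xi-\xi\rangle.$$

Under strict concavity this gives $\tilde s>H(\tilde\xi,t)$, that is, $f_H(\tilde x)>t$.

Formula (3.3) results from differentiating $f_H\circ\Psi=t$ twice. If $u_n-\langle\nabla_\xi H,u'\rangle$ vanishes on an open set, then $\nabla_\xi^2H\,u'=0$ there. Hence $u'=0$ and $u_n=0$. □

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that is a nonincreasing function of $|w|$, equals $1$ for $|w|\le1/2$, and has compact support in the open unit ball. For $0<\eta\le\rho$, put

$$\kappa_{\rho,\eta}(\xi,t):=t\,\chi(\xi/\rho,\,t/\eta).$$

Then $\kappa=\kappa_{\rho,\eta}$ equals $t$ near the origin and, with $C$ depending only on $\chi$,

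$$\partial_t\kappa\le1,\quad|\nabla\kappa|\le C,\quad|\nabla^2\kappa|\le\frac C\eta,\quad|\nabla_\xi\kappa|\le\frac{C\eta}\rho,\quad|\nabla_\xi^2\kappa|\le\frac{C\eta}{\rho^2}.\tag{3.4}$$

The next lemma is the main construction.

**Lemma 3.8.** *Let $v=(0,e)\in\mathbb R^n\times\mathbb R^n$. Let $S$ be a closed cone such that $S+\mathbb R_+v\subseteq S$ and $S\setminus\{0\}$ is connected. There is $Q\in C^{1,\omega}(\mathbb R^n)$, of class $C^\infty$ off the origin, such that*

$$Q(0)=0,\quad\nabla Q(0)=0,\quad T_Q(0)=S,\quad|\nabla Q|\le\tfrac14,\quad|\nabla^2_\xi Q|\le\tfrac14\ \text{ off the origin}.$$

**Proof.** *Step 1. The ray $\mathbb R_+v$.* Put

$$r_j=4^{-j},\quad L_j=W(r_j)^{1/10},\quad\Lambda_j=r_jL_j,\quad\eta_j=r_jL_j^{-2},\quad\beta_j=\sum_{i>j}\Lambda_i.$$

Then $L_j\to\infty$. Since $W(r)\le W(r/4)\le4W(r)$, we have $L_j\le L_{j+1}\le2L_j$, and hence $\Lambda_j/4\le\beta_j\le\Lambda_j$. The ellipsoids

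$$E_j=\{|\xi|^2/r_j^2+t^2/\eta_j^2<1\}$$

satisfy $E_{j+1}\subseteq\frac14E_j$. For a large $j_0$ with $L_{j_0}\ge1$, define

$$Q_0:=\sum_{j\ge j_0}\Lambda_j\,(t-\kappa_{r_j,\eta_j}).$$

The series converges locally in $C^1$, with $Q_0(0)=0$, $\nabla Q_0(0)=0$ and $|\nabla Q_0|\le C\Lambda_{j_0}$. Near each point outside $E_{j_0}$ the sum is linear. Near each point of $E_j\setminus E_{j+1}$, where $j\geq j_0$, it equals $\beta_jt+\Lambda_j(t-\kappa_{r_j,\eta_j})$. Thus $Q_0$ is smooth off the origin, and on $E_j\setminus E_{j+1}$ the bounds (3.4) give

$$\partial_tQ_0\ge\frac{r_jL_j}4,\qquad|w|+|\nabla_\xi Q_0|\le Cr_j,\qquad|\nabla^2_\xi Q_0|\le\frac C{L_j}.\tag{3.5}$$

Fix $j_0$ so that $|\nabla Q_0|\le1/8$ and $|\nabla_\xi^2Q_0|\le1/4$. By (3.5), the direction of $(w,\nabla Q_0(w))$ tends to $v$ as $w\to0$.

To check the modulus, take two points at distance $d\in(r_{m+1},r_m]$, where $m\ge j_0$. The Hessian of the $j$th term is bounded by $CL_j^3$ and supported in $E_j\setminus\frac12E_j$. These sets are disjoint, so the terms with $j<m$ contribute at most $CL_m^3d$ to the difference of the gradients. The remaining terms contribute at most $C\Lambda_m\le4CL_md$. Since $L_m^3\le W(r_m)\le W(d)$, the total is $O(\omega(d))$. Hence $Q_0\in C^{1,\omega}$, and the lemma is proved for $S=\mathbb R_+v$.

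For later use, note that

$$Q_0=\beta_jt\quad\text{on the open shell }F_j:=\tfrac12E_j\setminus\operatorname{cl}(\tfrac14E_j).$$

*Step 2. Inserting one half-line.* Fix $(a,b)$ with $a_n\ne0$. Constants in this step may depend on $(a,b)$, but not on $j$. Let

$$p(\xi,t):=\langle b',\xi\rangle\,\chi(\xi/A,\,4t/|a_n|),$$

where $A$ is so large that $|\nabla_\xi^2p|\le1/8$. For large $j$, set

$$L=L_j,\qquad r=\frac{3\eta_j}{8|a_n|},\qquad c=ra,\qquad\rho=\frac rL,\qquad\eta=\frac r{L^6},$$

$$q(w):=p_{c,r}(w)-(\beta_j-rb_n)\,\kappa_{\rho,\eta}(w-c).$$

The support of $p_{c,r}$ lies in the cylinder $\{|\xi-c'|\le rA,\ |t-c_n|\le r|a_n|/4\}$. On this cylinder, $9/32\le|t|/\eta_j\le15/32$ and $|\xi|/r_j=O(L^{-2})$. So it lies in $F_j$ for large $j$. The second term of $q$ is supported in the ball $\Delta$ with centre $c$ and radius $\rho$. For large $j$, this ball lies in the cylinder and $p_{c,r}=r\langle b',\xi-c'\rangle$ on it.

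Since $\beta_j$ is comparable to $rL^3$, we have $0\le\beta_j-rb_n=O(rL^3)$ for large $j$. By (3.4), the second term of $q$ has $\xi$-gradient $O(r/L^2)$ and $\xi$-Hessian $O(1/L)$. Its full gradient is $O(L^9\eta)=O(\Lambda_j)$, and its full Hessian is $O(L^9)$. As $W(\eta)\ge W(r_j)=L^{10}$, it follows from (2.3) and (2.4) that

$$\|q\|\to0\ \text{ as }j\to\infty,\qquad|\nabla_\xi^2q|\le\tfrac14\ \text{ for large }j.$$

We now locate the gradient of $\widetilde Q=Q_0+q$. At the centre of $\Delta$,

$$(c,\nabla\widetilde Q(c))=r(a,b).\tag{3.6}$$

On $\Delta$ we have $\nabla_\xi\widetilde Q=rb'+O(r/L^2)$ and

$$\partial_t\widetilde Q=rb_n+(\beta_j-rb_n)\big(1-\partial_t\kappa_{\rho,\eta}(w-c)\big)\ge rb_n.$$

Therefore

$$\operatorname{dist}\big(r^{-1}(w,\nabla\widetilde Q(w)),\ (a,b)+\mathbb R_+v\big)=O(1/L)\qquad(w\in \Delta).\tag{3.7}$$

On $F_j\setminus \Delta$ we have $\nabla\widetilde Q=\beta_je+O(r)$ and $|w|\le r_j$. Therefore

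$$\big|\beta_j^{-1}(w,\nabla\widetilde Q(w))-v\big|=O(1/L)\qquad(w\in F_j\setminus \Delta).\tag{3.8}$$

*Step 3. The cone $S$.* Suppose that $S\ne\mathbb R_+v$. Its unit vectors form a connected set with more than one point, so none of them is isolated. Hence $S\setminus\mathbb Rv$ is dense in $S$, and $S$ is the closure of the cone generated by

$$S_1:=\{(a,b)\in S:|a|^2+|b'|^2=1\}.$$

Choose a sequence $(a^k,b^k)$, $k\ge1$, that has every point of $S_1$ as a cluster point and satisfies $a^k_n\ne0$ and $\operatorname{dist}((a^k,b^k),S_1)\le1/k$.

Apply Step 2 to $(a^k,b^k)$ to obtain $q_k$, supported in $F_{j(k)}$. Take the indices $j(k)$ strictly increasing and so large that $\|q_k\|\le2^{-k-3}$ and the errors in (3.7) and (3.8) are at most $1/k$. The shells are disjoint and shrink to the origin, and $\nabla_\xi^2Q_0=0$ on them. So $Q:=Q_0+\sum_kq_k$ has the required regularity and bounds.

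By (3.6), $S_1\subseteq T_Q(0)$, and hence $S\subseteq T_Q(0)$. Conversely, every element of $S_1+\mathbb R_+v$ belongs to $S$ and has norm at least $1$. We apply (3.7) and (3.8) on the shells $F_{j(k)}$, and (3.5) elsewhere. They show that the distance from $S$ of the unit vector in the direction of $(w,\nabla Q(w))$ tends to zero as $w\to0$. Thus $T_Q(0)\subseteq S$. □

Next we produce saturation along a closed set by a perturbation too small to change the tangent cones there.

**Lemma 3.9.** *Let $Z\subset\mathbb R^n$ be nonempty, closed and nowhere dense. Let $H_0\in C^{1,\omega}(\mathbb R^n)$ satisfy $\partial_tH_0\ge3/4$. Suppose that, off $Z$, the function $H_0$ is $C^\infty$ and $\nabla^2_\xi H_0$ is negative definite. Then there is $R\in X_\omega(\mathbb R^n)$, of class $C^\infty$ off $Z$, such that:*

(i) *$|R|+|\nabla R|\le\min\{1/4,\operatorname{dist}(\cdot,Z)^2\}$;*

(ii) *$|\nabla^2_\xi R|\le1/4$ off $Z$, and $R(\cdot,t)+|\cdot|^2/8$ is convex for every $t$;*

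(iii) *for $H=H_0-R$, its associated map $\Psi$, and all $w\in Z$, $u\ne0$ and $z\in\mathbb R^n$, there are $c_k\notin Z$ with $c_k\to w$ and $\nabla^2f_H(\Psi(c_k))u\to z$.*

**Proof.** Let $\Psi_0$ be associated with $H_0$. For $c\notin Z$ and $m\in\mathbb R^n$, put $y=D\Psi_0(c)^{-\top}e$, $\widetilde m=D\Psi_0(c)^{-\top}m$ and

$$A(c,m):=\nabla^2f_{H_0}(\Psi_0(c))+\frac{y\widetilde m^\top+\widetilde my^\top}{\partial_tH_0(c)}.$$

By (3.3), this matrix equals $\nabla^2f_H(\Psi(c))$ whenever

$$R(c)=0,\qquad\nabla R(c)=0,\qquad\nabla^2R(c)=em^\top+me^\top.\tag{3.9}$$

If $\langle y,u\rangle\ne0$, the linear map $\widetilde m\mapsto y\langle\widetilde m,u\rangle+\widetilde m\langle y,u\rangle$ is invertible. Indeed, pairing with $u$ shows that a vector in its kernel satisfies $\langle\widetilde m,u\rangle=0$, and so is zero. By Lemma 3.7(ii), for given $u\ne0$ and $z$, the equation $A(c,m)u=z$ can therefore be solved for $m$ at a dense set of points $c$.

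By compactness, for each $k$ there is a finite family of pairs $(c,m)$, with $c\notin Z$ and $\operatorname{dist}(c,Z)<1/k$, that has the following property. Whenever $w\in Z$, $|w|\le k$, $|u|=1$ and $|z|\le k$, one of the pairs satisfies

$$|c-w|<1/k\quad\text{and}\quad|A(c,m)u-z|<1/k.$$

This property survives small displacements of the points. We may thus list all the families as $(c_i,m_i)$, $i\ge1$, with distinct points $c_i$. These points have no accumulation point outside $Z$.

Let $p^i(w)=\langle m_i,w\rangle\kappa_{1,\eta}(w)$, where $\eta$ depends on $i$ and is so small that $|\nabla^2_\xi p^i|\le1/4$. Using (2.4), choose radii $\rho_i\le\operatorname{dist}(c_i,Z)/2$ such that the closed balls with centres $c_i$ and radii $\rho_i$ are disjoint and

$$\|p^i_{c_i,\rho_i}\|\le2^{-i-2}\min\{1,\operatorname{dist}(c_i,Z)^2\}.$$

The series $R:=\sum_ip^i_{c_i,\rho_i}$ converges in $X_\omega(\mathbb R^n)$, is locally finite off $Z$, and satisfies (i). Property (ii) holds for the partial sums and passes to the limit. Finally, (3.9) holds for each pair $(c_i,m_i)$, which gives (iii). □

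**Theorem 3.10.** *Let $\omega$ be non-Lipschitz. Let $\bar x,y\in\mathbb R^n$ with $y\ne0$, let $\alpha\in\mathbb R$, and let $\sigma\in\{-1,1\}$. Suppose that $T\subseteq\mathbb R^n\times\mathbb R^n$ is a closed cone such that $T\setminus\{0\}$ is connected and*

$$T+\mathbb R_+(0,\sigma y)\subseteq T.\tag{3.10}$$

*Then there is a noncritical, strictly pseudoconvex $f\in C^{1,\omega}(\mathbb R^n)$, of class $C^\infty$ off $\bar x$ and strongly saturated at $\bar x$, with*

$$f(\bar x)=\alpha,\qquad\nabla f(\bar x)=y,\qquad T_f(\bar x)=T.$$

**Proof.** After a rigid motion and an increasing affine change of the values, we may assume that $\bar x=0$, $\alpha=0$ and $y=e$. The linear isomorphism $\Sigma(a,b):=(a,b+(a',0))$ fixes $(0,e)$. Apply Lemma 3.8 to $\{(a,\sigma b):(a,b)\in\Sigma^{-1}T\}$ and multiply the result by $\sigma$. This gives a function $Q$ with the bounds of that lemma and with $T_Q(0)=\Sigma^{-1}T$.

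Apply Lemma 3.9 to $Z=\{0\}$ and $H_0=t-|\xi|^2/2-Q$. Let $H=H_0-R$ and $f=f_H$. Off the origin, $\nabla^2_\xi H\le-\frac12I$. Hence $H(\cdot,t)+|\cdot|^2/4$ is concave for $t\ne0$, and also for $t=0$ by continuity. By Lemma 3.7, $f$ is noncritical, strictly pseudoconvex and of class $C^{1,\omega}$.

At points $x\ne0$ the function $f$ is smooth, so $\widehat\partial^2f(x)(u)=D_*\nabla f(x)(u)=\{\nabla^2f(x)u\}$. Lemma 3.9(iii) now shows that $f$ is strongly saturated at $0$.

Since $|\nabla R(w)|\le|w|^2$, we have $T_{Q+R}(0)=T_Q(0)$. By (3.2), the map

$$\Phi(w,b):=\Big(\Psi(w),\ \frac{(\xi+b',1)}{1-b_n}\Big)$$

takes $\operatorname{gph}\nabla(Q+R)$ homeomorphically onto $\operatorname{gph}\nabla f$. Moreover, $\Phi(0,0)=(0,e)$ and $D\Phi(0,0)=\Sigma$. So (2.1) gives $T_f(0)=T$. □

By Lemma 3.6(i), the connectedness assumption is necessary.

**Example 3.11.** Take $\bar x=0$, $y=e$ and $T=\{(a,-a+\mu e):a\in\mathbb R^n,\ \mu\in\mathbb R\}$. We obtain a noncritical, strictly pseudoconvex $C^{1,\omega}$ function with

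$$\widehat\partial^2f(0)(u)=\{-u\}\quad\text{for every }u\perp\nabla f(0).$$

Thus Theorem 3.2 fails for every non-Lipschitz modulus.

To exclude every pointwise test, we need a function that is not quasiconvex although all its jets occur among pseudoconvex functions. A typical small perturbation of a linear function has this property. The saturation established in the proof is a second-order analogue of the generic maximality of Clarke subdifferentials, due to Borwein and Wang [2].

**Theorem 3.12.** *Let $\omega$ be non-Lipschitz, and give*

$$\mathcal U:=\{x\mapsto x_n+q(x):q\in X_\omega(\mathbb R^n),\ \sup|\nabla q|<1\}$$

*the metric induced by $\|\cdot\|$. Every $g$ in a dense $G_\delta$ subset of $\mathcal U$ has the following properties.*

(i) *The function $g$ is noncritical and is quasiconvex on no open ball.*

(ii) *For every $x\in\mathbb R^n$ there is a noncritical, strictly pseudoconvex $f\in C^{1,\omega}(\mathbb R^n)$ with $Jf(x)=Jg(x)$.*

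**Proof.** The space $\mathcal U$ is isometric to an open subset of a Banach space, so it is a Baire space. Its members are noncritical. Those with $q\in C_c^\infty$, which we call smooth members, are dense.

*Step 1.* Let $\mathcal A_k$ consist of the $g\in\mathcal U$ such that, for every $|x|\le k$, there are $\tilde x$ and $\sigma\in\{-1,1\}$ with

$$0<|\tilde x-x|<\frac1k,\qquad\Big|\delta_g(x,\tilde x)-\sigma\Big(0,\frac{\nabla g(x)}{|\nabla g(x)|}\Big)\Big|<\frac1k.$$

Here $\delta_g$ is the unit secant from the proof of Lemma 3.6. For fixed $\tilde x$ and $\sigma$, these conditions are open in $(x,g)$. By compactness, $\mathcal A_k$ is open.

To prove density, take a smooth member $g$ and a function $\zeta\in C_c^\infty$ equal to $1$ for $|x|\le k+1$. Put

$$g_\rho:=g+M\rho^2\zeta\sin(g/\rho).$$

For fixed $M$, (2.3) shows that $\|g_\rho-g\|\to0$ as $\rho\downarrow0$. For $|x|<k+1$,

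$$\nabla g_\rho=(1+M\rho\cos(g/\rho))\nabla g.$$

Let $\gamma=\inf\partial_ng>0$. For each $|x|\le k$ there is $\tilde x=x+\tau e$, with $0<\tau\le2\pi\rho/\gamma$, such that $d:=\cos(g(\tilde x)/\rho)-\cos(g(x)/\rho)$ satisfies $|d|\ge1$. If $\rho$ is small and $M\rho\le1/2$, then

$$\big|(\tilde x-x,\nabla g_\rho(\tilde x)-\nabla g_\rho(x))-M\rho d\,(0,\nabla g(x))\big|\le C\rho,$$

where $C$ depends only on $g$. Also, $\nabla g_\rho(x)$ is a positive multiple of $\nabla g(x)$. So $g_\rho\in\mathcal A_k$ if we first take $M$ large and then $\rho$ small.

*Step 2.* For an open ball $U$, let $\mathcal B_{U,k}$ consist of the $g\in\mathcal U$ that are not quasiconvex on $U$ and satisfy the following condition. For all $|u|=1$ and $|z|\le k$, there is a closed ball $\Delta\subset U$ on which $\langle u,\nabla g\rangle-\langle z,\cdot\rangle$ takes a value below its minimum over the boundary of $\Delta$. This set is open, again by compactness.

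Take a smooth member $g$ and a point $c\in U$. Let $K=k+\sup|\nabla^2g|$, $M>4K$ and $p(x)=-|x|^2\chi(x)/2$. By (2.4), $g+Mp_{c,r}\to g$ as $r\downarrow0$. On the ball $\Delta$ with centre $c$ and radius $r$, the oscillation of $\langle u,\nabla g\rangle-\langle z,\cdot\rangle$ is at most $2Kr$. The function $\langle u,M\nabla p_{c,r}\rangle$ vanishes on the boundary of $\Delta$ and equals $-Mr/2<-2Kr$ at $c+ru/2$.

Moreover, the Hessian of $g+Mp_{c,r}$ at $c$ is negative definite. This function therefore has a strict local maximum at $c$ along a line orthogonal to its gradient, and is not quasiconvex on $U$. Hence it belongs to $\mathcal B_{U,k}$ for small $r$, and $\mathcal B_{U,k}$ is dense.

*Step 3.* Let $g$ belong to all the sets $\mathcal A_k$ and $\mathcal B_{U,k}$, where $U$ has rational centre and radius. Then (i) holds. For all $u\ne0$ and $z$, the function $\langle u,\nabla g\rangle-\langle z,\cdot\rangle$ has a dense set of local minimizers. By (2.2), $g$ is saturated everywhere.

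Fix $x$. By Step 1, $(0,\sigma\nabla g(x))\in T_g(x)$ for some sign $\sigma$. The closed convex hull $T$ of $T_g(x)$ therefore satisfies (3.10) with $y=\nabla g(x)$. It is not a line, since otherwise $T_g(x)$ would be that line, contrary to Lemma 3.6(i). A convex cone other than a line remains connected when the origin is removed. Theorem 3.10 and Lemma 3.6(ii) now give (ii). □

To match the graphical derivatives as well, we need (3.10) for the tangent cones themselves, without taking convex hulls. We achieve this by relabelling level sets. The next lemma adapts the classical category argument for nowhere differentiable functions (see [3]).

**Lemma 3.13.** *There is $\varphi\in C^{1,\omega}(\mathbb R)$ whose derivative $\lambda$ takes values in $[1/2,3/2]$ and has the following properties.*

(i) *The function $\lambda$ is monotone on no interval. Its local minimizers are dense, and so are its local maximizers.*

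(ii) *Each contingent cone $\Gamma$ to $\operatorname{gph}\lambda$ satisfies $\Gamma+\mathbb R_+(0,\sigma)\subseteq\Gamma$ for some $\sigma\in\{-1,1\}$.*

**Proof.** Consider the Baire space of functions $\varphi(t)=t+q(t)$, where $q\in X_\omega(\mathbb R)$ and $\sup|q'|<1/2$. Let $\mathcal V_k$ consist of those $\varphi$ such that, for every $|t|\le k$, there are a sign $\sigma$ and points $t_-<t<t_+$ with

$$|t_\pm-t|<1/k,\qquad\sigma(\varphi'(t_\pm)-\varphi'(t))>k|t_\pm-t|.$$

This set is open by compactness. For density, let $q\in C_c^\infty$ and add $M\rho^2\zeta(t)\sin(t/\rho)$ to $\varphi$, where $\zeta\in C_c^\infty$ equals $1$ on $[-k-1,k+1]$ and $M>2\pi(k+\sup|q''|)$. Choose $\sigma$ with $\sigma\cos(t/\rho)\le0$, and let $t_\pm$ be the nearest points on either side at which $\sigma\cos(\cdot/\rho)=1$. Then $|t_\pm-t|\le2\pi\rho$, and the required inequalities hold for small $\rho$. By (2.3), the perturbation tends to zero in norm.

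Take $\varphi\in\bigcap_k\mathcal V_k$. For each $t$ there is a sign $\sigma$ such that

$$\limsup_{\tau\downarrow0}\frac{\sigma(\lambda(t+\tau)-\lambda(t))}\tau=\limsup_{\tau\downarrow0}\frac{\sigma(\lambda(t-\tau)-\lambda(t))}\tau=+\infty.\tag{3.11}$$

So $\lambda$ is monotone on no interval. A continuous function with no local minimizer in an open interval is quasiconcave there, and hence monotone on a subinterval. Applying this to $\lambda$ and $-\lambda$ proves (i).

For (ii), let $\Gamma$ be the cone at $(t,\lambda(t))$, and assume by symmetry that $\sigma=1$. Let $(\alpha,\beta)\in\Gamma$ and $\tilde\beta>\beta$. By (3.11), $(0,1)\in\Gamma$, which gives $(\alpha,\tilde\beta)\in\Gamma$ when $\alpha=0$. If $\alpha\ne0$, the continuous function $\tau\mapsto(\lambda(t+\alpha\tau)-\lambda(t))/\tau$ has cluster values $\beta$ and $+\infty$ as $\tau\downarrow0$. It therefore has the cluster value $\tilde\beta$, and again $(\alpha,\tilde\beta)\in\Gamma$. □

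We shall also use two classical facts (see [3, Ch. II]). First, a bounded approximately continuous function on $\mathbb R$ is everywhere the derivative of its indefinite integral. Second, by a theorem of Zahorski [14], if every point of an $F_\sigma$ set $E\subseteq\mathbb R$ is a density point of $E$, then some approximately continuous function $\theta:\mathbb R\to[0,1]$ is positive exactly on $E$.

**Theorem 3.14.** *Let $\omega$ be non-Lipschitz. There is a noncritical $g\in C^{1,\omega}(\mathbb R^n)$ with the following properties.*

(i) *The function $g$ is not quasiconvex on any ball centred at the origin.*

(ii) *For every $x\in\mathbb R^n$ there is a noncritical, strictly pseudoconvex $f\in C^{1,\omega}(\mathbb R^n)$ with $J^*f(x)=J^*g(x)$.*

**Proof.** Let $\Theta\subset\mathbb R$ be a compact nowhere dense set having $0$ as a density point. Choose an $F_\sigma$ set $E$ of density points of $\Theta$ such that $0\in E$ and $\Theta\setminus E$ is null. Let $\theta$ be Zahorski's function for $E$. There is an everywhere twice differentiable function $\psi$ with

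$$\psi(0)=\psi'(0)=0,\qquad\psi''=1-2\theta/\theta(0).$$

Thus $\psi''$ is bounded, $\psi''=1$ off $\Theta$, and $\psi''(0)=-1$. Apply Lemma 3.9 to

$$Z=\Theta\times\mathbb R^{n-1},\qquad H_0(\xi,t)=t-\psi(\xi_1)-\frac12\sum_{i=2}^{n-1}\xi_i^2.$$

With $\varphi$ and $\lambda$ from Lemma 3.13, put

$$H=H_0-R,\qquad h=f_H,\qquad g=\varphi\circ h.$$

Then $g\in C^{1,\omega}(\mathbb R^n)$ and $\nabla g=\lambda(h)\nabla h\ne0$. Note that $\Psi(Z)=Z$ and $\Psi(0)=0$.

The set $\{g\le g(0)\}$ is the hypograph of $H(\cdot,0)$. By Lemma 3.9(i), $\partial_1H(\tau e_1)=\tau+o(\tau)$. So $H(\cdot,0)$ is not concave near $0$, which proves (i). For (ii), we distinguish two cases.

*Case 1: $x\notin Z$.* Near $x_1$, the function $\psi$ agrees with a quadratic polynomial $\widetilde\psi$ satisfying $\widetilde\psi''=1$. Let $\widetilde H$ be obtained from $H$ by replacing $\psi$ with $\widetilde\psi$ and keeping $R$ unchanged. By Lemma 3.9(ii), each $\widetilde H(\cdot,t)$ is strictly concave. Hence $f=\varphi\circ f_{\widetilde H}$ is a noncritical, strictly pseudoconvex $C^{1,\omega}$ function. It coincides with $g$ near $x$, so the full jets agree.

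*Case 2: $x=\Psi(\bar\xi,\bar t)\in Z$.* By Theorem 3.10 and Lemma 3.6(i) and (iii), it suffices to show that $T_g(x)$ satisfies (3.10) with $y=\nabla g(x)$, and that $g$ is strongly saturated at $x$.

By Lemma 3.9(i), $\nabla R$ is differentiable at every point of $Z$. So are $\nabla H$ and, by (3.2), $\nabla h\circ\Psi$. The map

$$\Phi(w,\mu):=\big(\Psi(w),\ \mu\nabla h(\Psi(w))\big)$$

takes $\mathbb R^{n-1}\times\operatorname{gph}\lambda$ homeomorphically onto $\operatorname{gph}\nabla g$. At $(\bar\xi,\bar t,\lambda(\bar t))$ it has an injective derivative, which sends the last coordinate vector to $(0,\nabla h(x))$. By (2.1), $T_g(x)$ is the image of $\mathbb R^{n-1}\times\Gamma$ under this derivative, where $\Gamma$ is the contingent cone to $\operatorname{gph}\lambda$ at $(\bar t,\lambda(\bar t))$. Lemma 3.13(ii) now gives (3.10).

For saturation, fix $u\ne0$. Off $Z$ the function $h$ is smooth, and

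$$z(p):=\lambda(h(p))\,\nabla^2h(p)u$$

depends continuously on $p$. Let $G$ be the set of $p\notin Z$ such that $\langle u,\nabla h(p)\rangle\ne0$ and $h(p)$ is a local minimizer of $t\mapsto\langle u,\nabla h(p)\rangle\lambda(t)$. Since $h$ is an open map and $\nabla_\xi^2H\le-\frac34I$ off $Z$, Lemmas 3.7(ii) and 3.13(i) show that $G$ is dense.

Let $p\in G$. Near $p$ we have $\langle u,\nabla g\rangle\ge\lambda(h(p))\langle u,\nabla h\rangle$, with equality at $p$. By (2.2), $z(p)\in\widehat\partial^2g(p)(u)$.

Next, $\tau\mapsto h(p+\tau u)$ is strictly monotone near $0$. So the continuous function $\tau\mapsto\lambda(h(p+\tau u))$ is not injective on any neighbourhood of $0$. Choose $\tau_k<\tilde\tau_k$, both tending to $0$, at which it takes equal values. Then

$$\frac{\nabla g(p+\tilde\tau_ku)-\nabla g(p+\tau_ku)}{\tilde\tau_k-\tau_k}\longrightarrow z(p),$$

so $z(p)\in D_*\nabla g(p)(u)$ as well.

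By Lemma 3.9(iii), every vector of $\mathbb R^n$ is the limit of a sequence $z(p_k)$ with $p_k\notin Z$ and $p_k\to x$. By continuity and density, we may take $p_k\in G$. Thus $g$ is strongly saturated at $x$. □

**Corollary 3.15.** *Let $n\ge2$, let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex, and let $\omega$ be any modulus. On the class of noncritical functions in $C^{1,\omega}(\Omega)$, the following are equivalent:*

(i) *quasiconvexity has a pointwise criterion in the sense of Definition 3.3;*

(ii) *pseudoconvexity has such a criterion;*

(iii) *condition* (1.1) *characterizes quasiconvexity;*

(iv) *$\omega(r)=O(r)$ as $r\downarrow0$.*

**Proof.** By Proposition 3.4, (i) and (ii) are equivalent and (iv) implies (iii). Clearly (iii) implies (i).

Suppose that (iv) fails and that $\mathcal P$ is a pointwise criterion for quasiconvexity. Translate the function $g$ of Theorem 3.14 so that it is not quasiconvex on $\Omega$. For each $x\in\Omega$, the full jet $J^*g(x)$ is that of a quasiconvex member of the class, and so belongs to $\mathcal P$. The criterion then implies that $g$ is quasiconvex on $\Omega$, a contradiction. □

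**Remark 3.16.** Suppose that condition (i) of Theorem 3.1 is replaced by any condition on $J^*f(x)$ that is necessary for strict pseudoconvexity, and that condition (ii) is kept only at critical points. The function of Theorem 3.14 passes the resulting test without being quasiconvex. Thus the characterizations in [11] cannot be brought to the form of the Crouzeix–Ferland theorem by strengthening their second-order part in this way, even for $C^{1,\alpha}$ functions of two variables with $0<\alpha<1$.

The obstruction concerns the objects listed in Definition 3.3. By Proposition 3.4, the scalarized subdifferentials $\widehat\partial\langle u,\nabla f\rangle(x)$ do characterize quasiconvexity of noncritical $C^1$ functions. It follows that, below $C^{1,1}$, they cannot in general be recovered from the full jet at $x$.
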